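# Universal stopping rules: the price of pointwise convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider estimating the entropy, or any other real label-invariant function, of an unknown distribution $p$ from *i.i.d.* samples. The distribution lies in a known label-invariant class $\mathcal P$ of distributions over the natural numbers, and the estimator must decide from the data when it has reached a prescribed accuracy and confidence. Santhanam and Anantharam asked which classes permit this. We ask how long it takes.**

**Let $t(p)$ be the sample size at which $p$, with labels erased, stops resembling sources in $\mathcal P$ that require conflicting answers. A rule with confidence at least $7/8$ needs $t(p)/2$ samples in expectation under the worst labeling, even if it was designed for $p$. We show that at any fixed confidence one rule stops in expected time $O(t(p)^{4/3})$ for all $p\in\mathcal P$ at once. We also construct a class on which this is optimal for entropy up to a constant factor. In it, sources that are each handled in time $O(n)$ by some valid rule force every single rule to use $\Omega(n^{4/3})$ samples.**

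**The upper bound comes from a result on subsampling. For every discrete source, $O(n^{4/3})$ observations determine the laws of all label-invariant functions of $n$ unseen samples simultaneously, to a small fixed error in total variation. This order cannot be improved. All results concern sample size and not computation.**

**Keywords:** entropy estimation, pointwise convergence, profiles, stopping rules, subsampling.

Over an unbounded alphabet, the sample size an estimator needs usually depends on the source. Santhanam and Anantharam [1] argued that this is acceptable as long as the data reveal when the estimate has become accurate. They called such convergence *desirable*, and left open its characterization for entropy and for general functions of the unseen samples.

An estimator that eventually announces success may still do so far too late. A rule built for a particular source only has to confirm its guess, while a universal rule must also discover what to confirm. The strength of the case for pointwise convergence depends on the cost of this discovery. We determine the largest possible cost over all problems that ignore the names of the symbols.

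Throughout, $X_1,X_2,\ldots$ are *i.i.d.* from a distribution $p$ over $\mathbb N$, and $p$ also denotes their joint law. The quantity of interest is $f:\mathcal P\to\mathbb R$. When $f$ is the entropy $H$, all entropies in $\mathcal P$ are therefore finite. The pair $(\mathcal P,f)$ is *label-invariant* if $\sigma p\in\mathcal P$ and $f(\sigma p)=f(p)$ for every $p\in\mathcal P$ and every permutation $\sigma$ of $\mathbb N$. Logarithms are natural, and $C,c$ are positive absolute constants that may change from line to line.

### A. Characterizations

*1) Stopping rules:*

**Definition 1.** An *$(\epsilon,\eta)$-rule* for $(\mathcal P,f)$ is a stopping time $\tau\ge1$ with an output $\hat f(X^\tau)$ such that for all $p\in\mathcal P$,
$$p(\tau<\infty)=1\quad\text{and}\quad p\big(|\hat f-f(p)|>\epsilon\big)<\eta .$$
The pair admits *desirable estimation* if such a rule exists for all $\epsilon>0$ and $0<\eta<1$. □

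In [1] the estimate may be revised after time $\tau$. Our lower bounds examine the output at one fixed time, so they cover such estimators as well.

*2) Deception time:* The *profile* $\varphi(x^n)$ is the multiset of the nonzero counts of the symbols in $x^n$. Let $\Pi_np$ be the law of $\varphi(X^n)$, and let
$$\rho_n(p,q)=\mathrm{TV}(\Pi_np,\Pi_nq),$$
where TV is half the $\ell_1$ distance. Deleting a random sample acts on profiles in a way that does not depend on the source, so $\rho_n$ is nondecreasing in $n$.

**Definition 2.** Given $(\mathcal P,f)$ and $\epsilon$, the *deception time* $t(p)$ is the least $n\ge1$ such that
$$|f(q)-f(q')|\le2\epsilon\quad\text{for all }q,q'\in\mathcal P\text{ with }\rho_n(p,q)\le\tfrac18,\ \rho_n(p,q')\le\tfrac18 .$$
If there is no such $n$, then $t(p)=\infty$. □

This is a quantitative counterpart of the deceptive distributions of [1]. It compares $p$ with other sources one at a time, as do the moduli of Donoho and Liu [6].

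*3) Levels:* The cost of universality is governed by the number of different probabilities that a sample can resolve,
$$D_n(p)=\Big|\big\{\lfloor\sqrt{np(i)}\rfloor:i\in\mathbb N\big\}\Big| .$$
We call the elements of this set *levels*. The nonzero levels are distinct integers whose squares sum to at most $n$. Also, an interval of length at most 2 meets at most three intervals $[l,l+1)$. Hence
$$D_n(p)\le1+(3n)^{1/3},\qquad D_{n'}(p)\le3D_n(p)\ \text{ for }n\le n'\le4n.\tag{1}$$

**Example 1.** A uniform distribution has $D_n\le2$. If the $i$th largest probability is $O(i^{-a})$ with $a>1$, counting the $m$ largest separately gives $D_n\le m+1+O(\sqrt{nm^{-a}})$, so $D_n=O(n^{1/(a+2)})$. □

Our main result, Theorem 3, is one rule that satisfies, for every $p\in\mathcal P$ with $t=t(p)<\infty$,
$$\mathbb E_p\tau\le Ct\Big(D_t(p)+\log\frac{2t}\eta\Big)\le C'\Big(t^{4/3}+t\log\frac1\eta\Big).$$
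For label-invariant problems and $\eta\le1/8$, Theorem 4 gives the lower bound $t/2$ under the worst labeling. Theorem 6 constructs entropy estimation problems in which the factor $D_t$, and with it the exponent $4/3$, is necessary. Particular classes may of course cost less.

### B. Connections

Insurability and the data-derived form of weak compression are characterized in [2], [3]. General existence criteria for stopping rules and sequential tests appear in [4], [5]. The continuity criterion in Corollary 5 is an elementary relative of these, included for completeness.

Comparison with the best symmetric procedure that knows the source comes from competitive testing. For closeness testing and classification, Acharya *et al.* [7] obtained the bounds $\tilde O(n^{3/2})$ and $\tilde\Omega(n^{7/6})$.

For general symmetric functions, the closest results concern profile maximum likelihood. It inflates the error probability of the best worst-case estimator by a factor $e^{3\sqrt n}$ [8], improved to essentially $\exp(n^{1/3+o(1)})$ in [9]. After the usual boosting, these results replace $n$ samples by $O(n^2)$ and $n^{3/2+o(1)}$ samples. Hao and Orlitsky [10] give a source-dependent version in terms of the entropy of the profile. These three works fix the sample size and do not certify accuracy. Our rule certifies it, competes with a benchmark chosen separately for each source, and has the optimal exponent for that benchmark.

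Subsampling a single statistic is classical [11]. We need all label-invariant statistics at once, and several borrowed ideas enter the proofs. The square-root levels and the count $n^{1/3}$ come from pattern compression [12], [13]. Lemma 1 is in the spirit of privacy amplification by shuffling [14] and of bounds for permutation mixtures [15]. Our confidence sets choose a test on one block and apply it to another, as in [16]. The lower bound combines channel resolvability [17] with the rare high-entropy tails of [1, Section III-C]. A related dimension factor occurs in Gaussian testing [18].

## I. Subsampling

For $n\le N$, let $\hat\Pi_n=\hat\Pi_n(X^N)$ be the law of the profile of $n$ entries drawn without replacement from $X^N$. It is a function of the data, and $\mathbb E_p\hat\Pi_n=\Pi_np$.

Given its profile, the pattern of equalities in an *i.i.d.* sample is uniform among the compatible patterns. An estimate of $\Pi_np$ therefore estimates the law of every label-invariant function of $n$ unseen samples, with no larger error in total variation.

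### A. Preliminaries

*a) Variance:* We use the Efron–Stein inequality [19, Chapter 3]. If $Z$ is a function of independent variables and $Z_j$ is a function of all but the $j$th, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$. In particular, if changing any one of $n$ variables changes $Z$ by at most 2, then $\operatorname{Var}Z\le n$.

*b) Binomial laws:* We have $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$. For a binomial variable $Y$ with mean $\lambda$, the Chernoff bound thus gives
$$\Pr\big(|\sqrt Y-\sqrt\lambda|>u\big)\le2e^{-u^2}.\tag{2}$$
Let $\pi_\lambda$ be the Poisson law with mean $\lambda$. If $Y\sim\mathrm{Bin}(M,\alpha)$ with $M\ge1$, $\alpha\le1/2$ and $\lambda=\alpha M$, then by Stirling's formula
$$\Pr(Y=y)=\pi_\lambda(y)\frac{\pi_{M-\lambda}(M-y)}{\pi_M(M)}\le C\pi_\lambda(y)\le\frac{C}{\sqrt{y+1}}\,e^{-(\sqrt y-\sqrt\lambda)^2}.\tag{3}$$

### B. What a multiset reveals

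Suppose independent variables have overlapping laws and we see their values in no particular order. The next lemma bounds the total variance that this explains, with no explicit dependence on the number of variables.

**Lemma 1.** Let $Y_1,\ldots,Y_m$ be independent with laws $P_1,\ldots,P_m$ on $\mathbb N$, and let $\Phi$ be the multiset of their values. Put $P^*=\max_iP_i$, and suppose $\omega=\sum_y\min_iP_i(y)>0$. If $\mathbb Eg_i(Y_i)=0$ and $|g_i(y)|\le G(y)$ for all $i,y$, then
$$\sum_{i=1}^m\mathbb E\Big[\mathbb E\big(g_i(Y_i)\mid\Phi\big)^2\Big]\le\frac9\omega\sum_yG(y)^2P^*(y).$$

**Proof** Let $\mu=\sum_jP_j$, let $w_j=P_j/\mu$ on the support of $\mu$, and let $\nu=\omega^{-1}\min_jP_j$. The variables $V_j=\nu(Y_j)/P_j(Y_j)$ are independent, have mean 1, and lie in $[0,1/\omega]$. Hence $\mathbb EV_j^2\le1/\omega$. Set
$$a_i=\sum_yG(y)^2P^*(y)w_i(y).$$
Since $\sum_iw_i=1$, it suffices to bound the $i$th term by $9a_i/\omega$.

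Fix $i$, and write $g=g_i$ and $h=gw_i$. For $j\ne i$ we claim that
$$\mathbb E\big(g(Y_i)w_j(Y_i)V_j\mid\Phi\big)=\mathbb E\big(V_i\,h(Y_j)\mid\Phi\big).\tag{4}$$
Indeed, take any bounded function of $\Phi$ and average it over the variables other than $Y_i,Y_j$. The result is a symmetric function $F(Y_i,Y_j)$. Integrated against it, both variables in (4) give
$$\sum_{x,y}F(x,y)\,g(x)\frac{P_i(x)P_j(x)}{\mu(x)}\,\nu(y).$$

Now expand $g(Y_i)=\sum_jg(Y_i)w_j(Y_i)$ and apply (4). It follows that $g(Y_i)$ has the same conditional expectation given $\Phi$ as
$$h(Y_i)\;+\;V_i\sum_{j\ne i}h(Y_j)\;+\;g(Y_i)\sum_{j\ne i}w_j(Y_i)(1-V_j).\tag{5}$$
Observe that
$$\sum_j\mathbb Eh(Y_j)=\sum_ygP_i=0,\qquad\sum_j\mathbb Eh(Y_j)^2=\sum_yg^2P_iw_i\le a_i.$$
So the first term of (5) has second moment at most $a_i$. Further,
$$\mathbb E\Big(\sum_{j\ne i}h(Y_j)\Big)^2=\sum_{j\ne i}\operatorname{Var}h(Y_j)+\big(\mathbb Eh(Y_i)\big)^2\le a_i,$$
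so by independence the second term has second moment at most $a_i/\omega$.

Given $Y_i$, the summands of the third term are independent and centered. Since $\sum_jw_j^2\le P^*/\mu$, its second moment is at most $\omega^{-1}\sum_yg^2P_iP^*/\mu\le a_i/\omega$.

Thus (5) has $L^2$ norm at most $3\sqrt{a_i/\omega}$, and conditional expectation does not increase this norm. □

### C. Accuracy of subsampling

**Theorem 2.** For every distribution $p$ over $\mathbb N$ and all $1\le n\le N$,
$$\mathbb E_p\,\mathrm{TV}(\hat\Pi_n,\Pi_np)^2\le C\,\frac nN\big(D_n(p)+\log2N\big).$$

**Proof** We may assume $N\ge4n$ and $N\ge n\log2N$, since otherwise the bound is trivial. Put $\alpha=2n/N\le1/2$.

*1) Independent thinning:* Let $S$ contain each index $1,\ldots,N$ independently with probability $\alpha$, and let $\Phi=\varphi(X_S)$. Let $Q$ be the law of $\Phi$ given $X^N$, and let $\bar Q=\mathbb EQ$.

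Restrict $Q$ and $\bar Q$ to profiles of total size at least $n$, and then subsample down to size $n$. This map contracts $\ell_1$ distance, and it produces $\Pr(|S|\ge n)\hat\Pi_n$ and $\Pr(|S|\ge n)\Pi_np$. Since $|S|$ has median $2n$,
$$\mathrm{TV}(\hat\Pi_n,\Pi_np)\le2\,\mathrm{TV}(Q,\bar Q).\tag{6}$$
If $Q'$ is an independent copy of $Q$, the inequalities of Jensen and Cauchy–Schwarz give
$$\mathbb E\,\mathrm{TV}(Q,\bar Q)^2\le\mathbb E\,\mathrm{TV}(Q,Q')^2\le\mathbb E\big\|\sqrt Q-\sqrt{Q'}\big\|_2^2=2\sum_\phi\operatorname{Var}\sqrt{Q(\phi)}.\tag{7}$$

*2) Influence of one observation:* Let $Q^j$ be the law of $\Phi$ given $X^N$ and $j\notin S$. It does not depend on $X_j$. The Efron–Stein inequality and the bound $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$ yield
$$\sum_\phi\operatorname{Var}\sqrt{Q(\phi)}\le\mathbb E\sum_{j=1}^N\ \sum_{\phi:Q(\phi)>0}\frac{(Q^j(\phi)-Q(\phi))^2}{Q(\phi)}.\tag{8}$$

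Fix $X^N$ for now, so that only $S$ is random. Suppose the symbol $i$ occurs $M_i\ge1$ times in $X^N$ and $Y_i$ times in $X_S$. The $Y_i$ are independent with laws $P_i=\mathrm{Bin}(M_i,\alpha)$. Put
$$\lambda_i=\alpha M_i,\qquad g_i(y)=\frac{y-\lambda_i}{\sqrt{\lambda_i}},\qquad\Gamma=\sum_i\mathbb E\Big[\mathbb E\big(g_i(Y_i)\mid\Phi\big)^2\Big].$$
By Bayes' rule, $Q^j(\phi)/Q(\phi)=\Pr(j\notin S\mid\Phi=\phi)/(1-\alpha)$. If $X_j=i$, symmetry among the occurrences of $i$ gives $\Pr(j\in S\mid\Phi)=\mathbb E(Y_i\mid\Phi)/M_i$. The double sum in (8) therefore equals
$$\sum_i\frac{\operatorname{Var}\mathbb E(Y_i\mid\Phi)}{(1-\alpha)^2M_i}=\frac{\alpha\Gamma}{(1-\alpha)^2}\le4\alpha\Gamma.\tag{9}$$

*3) Grouping the symbols:* Group the symbols with $\lambda_i<1$ by $\lfloor\log_2\lambda_i\rfloor$, and the others by $\lfloor\sqrt{\lambda_i}\rfloor$. We show that each group contributes at most $C$ to $\Gamma$.

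Revealing the multiset of values $Y_i$ in each group separately can only increase $\Gamma$. The groups are independent, so Lemma 1 then applies to each one. We must check that $\omega\ge c$ and $\sum G^2P^*\le C$.

First consider a group with $b/2\le\lambda_i<b\le1$. Here $P_i(0)=(1-\alpha)^{M_i}\ge4^{-\lambda_i}\ge1/4$, so $\omega\ge1/4$. Also $P^*(y)\le b^y/y!$. Taking $G(0)^2=b$, and $G(y)^2=2y^2/b$ for $y\ge1$, gives $\sum G^2P^*\le1+4e$.

Next consider a group with $l\le\sqrt{\lambda_i}<l+1$, where $l\ge1$. The variances lie in $[l^2/2,(l+1)^2]$. If $l$ exceeds a sufficiently large absolute constant $l_0$, the de Moivre–Laplace estimate gives $P_i(y)\ge c/l$ for $l^2\le y\le l^2+l$. If $l\le l_0$, then $P_i(0)\ge4^{-(l_0+1)^2}$. In both cases $\omega\ge c$.

For the same group put $z=|\sqrt y-l|$. With $u=|\sqrt y-\sqrt{\lambda_i}|\le z+1$, we have $|g_i(y)|\le u(u+2)\le(z+2)^2$, which we take as $G(y)$. Since $u^2\ge z^2/2-1$, (3) gives
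$$\sum_yG(y)^2P^*(y)\le C\sum_y\frac{(z+2)^4e^{-z^2/2}}{\sqrt{y+1}}\le C.$$
The last step holds because $(y+1)^{-1/2}$ sums to at most 3 over each range $k^2\le y<(k+1)^2$.

*4) Counting the groups:* Since $\lambda_i\ge\alpha$, there are at most $\log_2N$ groups of the first kind. To count the others, let $X^N$ be random again.

At most $2N$ symbols have $Np(i)\ge1/2$. The rest can be packed greedily into at most $2N+1$ bundles, each of probability at most $1/N$. Apply (2) with $u^2=2\log2N$ to the counts of these symbols and bundles. With probability at least $1-3/N$,
$$\big|\sqrt{M_i}-\sqrt{Np(i)}\big|\le1+\sqrt{2\log2N}\quad\text{for all }i.$$
Multiplying by $\sqrt\alpha$ and using $\alpha\log2N\le2$, we get $|\sqrt{\lambda_i}-\sqrt{2np(i)}|\le3$.

On this event there are at most $7D_{2n}(p)$ groups of the second kind, and there are never more than $N$. By (1), $\mathbb E\Gamma\le C(D_n(p)+\log2N)$. Combining this with (6)–(9) proves the theorem. □

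## II. Stopping Rules

### A. A universal rule

Theorem 2 involves the unknown $D_n(p)$, and the relevant value $n=t(p)$ is unknown too. We therefore build confidence sets whose validity depends on neither. Theorem 2 is used only to show that they shrink. The sets are the same for every $\mathcal P$, $f$ and $\epsilon$.

At stage $s=1,2,\ldots$, take two fresh blocks of $N=2^s$ samples each. Call $n$ *admissible* if it is a power of two and
$$N/n\ge384\log(2s/\eta).$$
For each admissible $n$, compute $\hat\Pi_n$ from the first block and $\hat\Pi'_n$ from the second. For a distribution $q$, let
$$A_{n,q}=\{\phi:\hat\Pi_n(\phi)>\Pi_nq(\phi)\},$$
and define
$$\mathcal C_s=\Big\{q:\ \hat\Pi_n'(A_{n,q})-\Pi_nq(A_{n,q})\le\tfrac1{16}\ \text{ for all admissible }n\Big\}.$$
Stop at the first stage at which $f(\mathcal P\cap\mathcal C_s)$ has diameter at most $2\epsilon$. Output the midpoint of its infimum and supremum. If the set is empty, stop and output 0.

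**Theorem 3.** Let $\mathcal P$ be any class, $f:\mathcal P\to\mathbb R$, $\epsilon>0$ and $0<\eta<1$. Under every $p\in\mathcal P$, the probability that this rule stops with error greater than $\epsilon$ is less than $\eta$. If $t=t(p)<\infty$, then
$$\mathbb E_p\tau\le Ct\Big(D_t(p)+\log\frac{2t}\eta\Big)\le C'\Big(t^{4/3}+t\log\frac1\eta\Big).$$

**Proof** *1) Confidence:* Given the first block, $A_{n,p}$ is a fixed set. Then $\hat\Pi'_n(A_{n,p})$ is a U-statistic of order $n$, with a kernel in $[0,1]$ and mean $\Pi_np(A_{n,p})$. Such a statistic exceeds its mean by $u$ with probability at most $\exp(-2\lfloor N/n\rfloor u^2)$ [20, Section 5a].

For $u=1/16$ and admissible $n$, this is at most $(\eta/2s)^3$. At most $s$ values of $n$ are admissible at stage $s$, so
$$p(\exists s:\ p\notin\mathcal C_s)\le\sum_{s\ge1}s\Big(\frac\eta{2s}\Big)^3<\eta.$$
If $p\in\mathcal C_s$ at the stopping stage, the output is within $\epsilon$ of $f(p)$.

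*2) Time:* Let $n$ be the power of two in $[t,2t)$. Suppose that at some stage $n$ is admissible, and both $\hat\Pi_n$ and $\hat\Pi'_n$ are within $1/48$ of $\Pi_np$ in total variation. Then every $q\in\mathcal C_s$ satisfies
$$\mathrm{TV}(\hat\Pi_n,\Pi_nq)=\hat\Pi_n(A_{n,q})-\Pi_nq(A_{n,q})\le\tfrac1{16}+\tfrac2{48}.$$
Hence $\rho_t(p,q)\le\rho_n(p,q)\le\frac1{16}+\frac3{48}=\frac18$. By Definition 2, the rule stops.

Let $s_0$ be the first stage with $2^{s_0}\ge C_0\,t\,(D_t(p)+\log(2t/\eta))$, where $C_0$ is a large absolute constant. We have $D_n\le3D_t$ and $\log2s\le\log2N=\log2n+\log(N/n)$. So at every stage $s\ge s_0$ the value $n$ is admissible, and the bound of Theorem 2 is at most $1/(8\cdot48^2)$.

By Markov's inequality, the situation above then occurs with probability at least $3/4$ at each such stage, independently across stages. Fewer than $4\cdot2^s$ samples are used by the end of stage $s$. Therefore
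$$\mathbb E_p\tau\le4\cdot2^{s_0}\sum_{r\ge0}2^r4^{-r}=8\cdot2^{s_0}.$$
This proves the first bound. The second follows from (1). □

### B. Characterization

The following lower bound applies to all rules, including those that use the labels or were designed for $p$.

**Theorem 4.** Let $(\mathcal P,f)$ be label-invariant and $\eta\le1/8$. Every $(\epsilon,\eta)$-rule satisfies $\sup_\sigma\mathbb E_{\sigma p}\tau\ge t(p)/2$ for all $p\in\mathcal P$.

**Proof** The case $t(p)=1$ is trivial. Let $1\le n<t(p)$, and choose $q,q'\in\mathcal P$ within $1/8$ of $p$ in $\rho_n$ with $|f(q)-f(q')|>2\epsilon$. Let $E$ be the event that $\tau\le n$ and $|\hat f-f(q)|>\epsilon$, and define $E'$ likewise for $q'$. Then $\{\tau\le n\}=E\cup E'$.

Let $\bar p$ be the law of $X^n$ under $\sigma p$, averaged over the permutations $\sigma$ of $\{0,\ldots,m\}$. Define $\bar q$ and $\bar q'$ in the same way. Under any of these laws, given the profile and given that no symbol exceeds $m$, the sample is uniform among the compatible strings. Hence $\mathrm{TV}(\bar p,\bar q)\le1/8+o(1)$ as $m\to\infty$, and likewise for $\bar q'$.

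Label invariance gives $\bar q(E)<1/8$ and $\bar q'(E')<1/8$. Thus $\bar p(\tau\le n)\le1/2+o(1)$, and $\sup_\sigma\mathbb E_{\sigma p}\tau\ge(n+1)/2$. □

**Corollary 5.** A pair $(\mathcal P,f)$ admits desirable estimation iff $f$ is continuous on $\mathcal P$ in $\ell_1$ distance. For a label-invariant pair, this holds iff $t(p)<\infty$ for all $p\in\mathcal P$ and $\epsilon>0$.

**Proof** Given an $(\epsilon,1/8)$-rule and $p\in\mathcal P$, choose $n$ with $p(\tau\le n)>3/4$. If $q\in\mathcal P$ and $\mathrm{TV}(p,q)<1/(4n)$, then under $q$ the rule stops by time $n$ with an output within $\epsilon$ of $f(p)$ with probability at least $3/8$. So $|f(q)-f(p)|\le2\epsilon$, which proves continuity.

Conversely, the empirical distribution $\hat p_n$ satisfies $\mathbb E\|\hat p_n-p\|_2^2\le1/n$. At time $n=8^j$, $j\ge1$, form the ball $\{q:\|q-\hat p_n\|_2^2\le2\cdot4^{-j}/\eta\}$. By Markov's inequality, all these balls contain $p$ with probability at least $1-\eta/2$. Almost surely the distributions in them converge to $p$ in $\ell_2$, and hence in $\ell_1$ by Scheffé's lemma. If $f$ is continuous, we may use the balls in place of $\mathcal C_s$.

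If $t$ is always finite, Theorem 3 gives desirable estimation. Finally, suppose the pair is label-invariant and $t(p)=\infty$ for some $\epsilon$. There are $q_n\in\mathcal P$ with $\rho_n(p,q_n)\le1/8$ and $|f(q_n)-f(p)|>\epsilon$. The sorted empirical distribution is a function of the profile. With probability at least $3/4$ it lies within $2/\sqrt n$ of the sorted source in $\ell_2$. So the sorted versions of $q_n$ and $p$ are within $4/\sqrt n$ of each other. Matching their largest masses gives relabelings of the $q_n$ arbitrarily close to $p$ in $\ell_1$. Thus $f$ is not continuous at $p$. □

For label-invariant problems, the rule of Theorem 3 therefore succeeds whenever desirable estimation is possible at all.

## III. The Exponent 4/3

### A. Fast for each source, but not for the class

We now show that the gap between Theorems 3 and 4 is a real cost of universality, already for entropy. The integer $d$ ranges over the powers of 16 above a sufficiently large absolute constant.

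**Theorem 6.** For any integers $n_d\ge4000d^3$, there is a label-invariant class $\mathcal P=\bigcup_d\mathcal P_d$ of finitely supported distributions that admits desirable entropy estimation and has the following properties. Let $\epsilon>0$ and $\eta\le1/8$.

(a) Every $p\in\mathcal P_d$ has $t(p)\le n_d$, and $D_n(p)\le2d+2$ for all $n$.

(b) For every $p\in\mathcal P_d$, some $(\epsilon,\eta)$-rule for $(\mathcal P,H)$ stops by time $Cn_d\log(1/\eta)$ with probability at least $1-\eta$ under every relabeling of $p$.

(c) For all $d$ large enough in terms of $\epsilon$, and every $(\epsilon,\eta)$-rule for $(\mathcal P,H)$, some $p\in\mathcal P_d$ has $p(\tau>10^{-5}d\,n_d)\ge1/2$.

With $n_d=4000d^3$, part (c) gives $\mathbb E_p\tau\ge c\,n_d^{4/3}\ge c\,t(p)^{4/3}$. More generally, (c) matches Theorem 3 on $\mathcal P_d$ up to an absolute constant whenever $\log(n_d/\eta)\le d$.

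**Proof** Write $n=n_d$. All $o(1)$ terms are as $d\to\infty$, uniformly in the choice of the $n_d$.

*1) Construction:* Let
$$W=6d^2+d,\qquad w_j=\frac{2d+j}W\quad(1\le j\le2d),\qquad\gamma=\frac{16}{d\sqrt n}.$$
Then $w$ is a distribution, and $\gamma\le1/(8W)$ for large $d$. For $\theta\in\{-1,1\}^d$, put $s_{2i}(\theta)=\theta_i$ and $s_{2i-1}(\theta)=-\theta_i$, and define
$$p_\theta(j)=w_j+\gamma s_j(\theta).$$
All these probabilities lie in $[1/(4d),\,0.7/d]$.

Let $N=\lfloor10^{-5}dn\rfloor$. We have $\chi^2(p_\theta\|w)=\gamma^2\sum_j1/w_j\le\gamma^2W\le1792/n$. So on $N$ samples, the likelihood ratio of $p_\theta$ to $w$ has second moment at most $(1+1792/n)^N\le e^{d/40}$ under $w$.

Draw two lists $\Theta_0,\Theta_1$, each of $K=\lceil e^{d/20}\rceil$ independent uniform sign vectors. The likelihood ratio averaged over either list differs from its expectation by at most $e^{d/40}/K=o(1)$ in mean squared $L^2$ norm. Also, two random vectors differ in fewer than $d/4$ places with probability at most $e^{-d/8}$, and $2K^2e^{-d/8}=o(1)$. We may therefore fix the lists so that all $2K$ vectors differ pairwise in at least $d/4$ places, and
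$$\mathrm{TV}\Big(\frac1K\sum_{\theta\in\Theta_0}p_\theta^{\otimes N},\ \frac1K\sum_{\theta\in\Theta_1}p_\theta^{\otimes N}\Big)=o(1).\tag{10}$$

Let $\kappa=1/(d^2n)$, and let $U$ be uniform on $\lceil e^{d/\kappa}\rceil$ further symbols. The class $\mathcal P_d$ consists of all relabelings of
$$p_\theta\quad(\theta\in\Theta_0)\qquad\text{and}\qquad(1-\kappa)p_\theta+\kappa U\quad(\theta\in\Theta_1).$$
Sources of the first kind have entropy at most $\log2d$. Those of the second kind have entropy at least $d$, by concavity. On $dn$ or fewer samples, adding the tail $U$ changes the law by at most $1/d$ in total variation. Each source takes at most $2d+2$ values, which bounds $D_n$.

*2) Each source is recognized quickly:* Fix $p\in\mathcal P_d$, built from the vector $\theta$. We find a set $A$ of profiles of size $n$ such that
$$\Pi_np(A)\ge\tfrac34,\qquad\Pi_nq(A)\le\tfrac14\ \text{ for every }q\in\mathcal P\text{ that is not a relabeling of }p.\tag{11}$$

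Define $\psi:\mathbb N\to\mathbb Z$ by $\psi(0)=0$ and
$$\psi(k+1)-\psi(k)=\begin{cases}s_j(\theta)&\text{if }|k-nw_j|<n/(2W),\\0&\text{if there is no such }j.\end{cases}$$
The intervals here are disjoint. Let $F$ be the sum of $\psi$ over the counts in the profile. Changing one sample changes $F$ by at most 2, so $\operatorname{Var}F\le n$ under any source.

Under a source $q$, the mean of $F$ is $\sum_j\Psi(q(j))$, where $\Psi(u)=\mathbb E\psi(\mathrm{Bin}(n,u))$. We have
$$\Psi'(u)=n\,\mathbb E[\psi(B+1)-\psi(B)],\qquad B\sim\mathrm{Bin}(n-1,u).$$
If $|u-w_j|\le\gamma$, then $|\mathbb EB-nw_j|\le n\gamma+1\le n/(4W)$. By Chebyshev's inequality,
$$\Pr\Big(|B-nw_j|\ge\frac n{2W}\Big)\le\frac nd\Big(\frac{4W}n\Big)^2\le\frac{784d^3}n\le\frac14 .$$
Hence $s_j(\theta)\Psi'(u)\ge n/2$ on this range.

For any other listed vector $\theta'$, the distributions $p_\theta$ and $p_{\theta'}$ differ at $d/2$ or more symbols. At each of them, $p_\theta(j)-p_{\theta'}(j)=2\gamma s_j(\theta)$. Therefore
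$$\mathbb E_{p_\theta}F-\mathbb E_{p_{\theta'}}F\ge\frac d2\cdot2\gamma\cdot\frac n2=8\sqrt n.$$

Let $A$ be the set of profiles with at most $2d$ distinct symbols, no count above $n/d$, and $F\ge\mathbb E_{p_\theta}F-4\sqrt n$. Chebyshev's inequality shows that $A$ has probability at least $15/16-o(1)$ under $p$. It has probability at most $1/16+o(1)$ under each member of $\mathcal P_d$ built from another vector.

It remains to consider $q\in\mathcal P_{d'}$ with $d'\ne d$. If $d'\le d/16$, then $q$ has a mass of at least $2/d$, so some count exceeds $n/d$ with probability $1-o(1)$. If $d'\ge16d$, all masses of $q$ are at most $1/(16d)$. While at most $2d$ symbols have appeared, each sample is then new with probability at least $7/8$, so more than $2d$ symbols appear with probability $1-o(1)$. This proves (11).

By (11), only relabelings of $p$ lie within $1/8$ of $p$ in $\rho_n$. Hence $t(p)\le n$, which completes (a). Theorem 3 now gives desirable entropy estimation for $\mathcal P$.

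For (b), take $O(\log(1/\eta))$ blocks of size $n$, and output $H(p)$ if most of their profiles lie in $A$. By (11) and the Chernoff bound, this vote errs with probability less than $\eta/2$ under every source in $\mathcal P$. If the vote fails, run an $(\epsilon,\eta/2)$-rule from Theorem 3 on fresh samples.

*3) No single rule is fast:* Take $d$ so large that $\log2d+\epsilon<d/2<d-\epsilon$, and consider any $(\epsilon,\eta)$-rule.

The event $\{\tau\le N,\ \hat f\le d/2\}$ has probability less than $\eta$ under every source of the second kind. By (10) and the bound on the effect of the tail, its average probability under $p_\theta$, $\theta\in\Theta_0$, is at most $\eta+o(1)$. Under each of these sources, the event $\{\tau\le N,\ \hat f>d/2\}$ has probability less than $\eta$. So for some $\theta\in\Theta_0$,
$$p_\theta(\tau\le N)\le2\eta+o(1)\le\tfrac12 .\qquad□$$

### B. Functions of the unseen samples

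**Corollary 7.** The smallest $N$ for which some estimator based on $X^N$ approximates $\Pi_np$ with expected total variation error at most $1/20$, for every $p$ over $\mathbb N$, is $\Theta(n^{4/3})$. Subsampling attains this order.

**Proof** The upper bound follows from Theorem 2 and (1). For the lower bound, take $d=\lfloor(n/4000)^{1/3}\rfloor$ in the construction above. At a single scale, $d$ need not be a power of 16.

By step 2, the laws $\Pi_np_\theta$ of the listed vectors are pairwise more than $1/2$ apart. The estimator is within $1/4$ of the truth with probability at least $4/5$, and it then identifies $\theta$ and the list containing it. For large $n$ this contradicts (10), unless more than $\lfloor10^{-5}dn\rfloor$ samples are used. □

### C. The role of label invariance

Without label invariance, the time of a universal rule is not bounded by any function of the time of rules designed for one source. To see this, repeat the construction at a single scale with $w$ uniform on $2d$ symbols, $\gamma=1/(4d)$, $N=\lfloor d/10\rfloor$ and $\kappa=d^{-2}$, and include no relabelings.

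Now $\chi^2(p_\theta\|w)=1/4$, so (10) still holds. By step 3, every $(\epsilon,1/8)$-rule needs $\Omega(d)$ samples on some source. On the other hand, the set $\{j:s_j(\theta)=1\}$ has probability $3/4$ under $p_\theta$, and at most $5/8$ under $p_{\theta'}$ for every other listed $\theta'$. Each source can therefore be confirmed from a number of samples that does not depend on $d$.
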